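# The Cost of a Dummy Root in Group Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group Steiner tree is a tree that meets each of $m$ given node sets in an undirected graph with nonnegative edge costs. A directed formulation can either try each of the $N$ nodes of one group as the root, or let a single linear program choose the root through a dummy node. We ask how much of the lower bound the second method loses. For large $N$, the worst-case ratio of the two bounds is $\Theta(\sqrt{\log m\,\log N})$ when $\exp((\ln\ln N)^3)\le m\le N$. When $m>N$, it lies between $0.48\ln N$ and $(0.5+o(1))\ln N$. We also show that the multicut relaxation is within a factor of two of the dummy root relaxation.

**Keywords:** Group Steiner Tree, Formulation, LP Relaxation, Duality.

## 1. Introduction

An instance of the group Steiner tree problem (GSTP) consists of a connected undirected graph $G=(V,E)$, costs $c:E\to\mathbb R_+$, and pairwise disjoint nonempty groups $V_1,\dots,V_m\subseteq V$, where $m\ge2$. We seek a cheapest tree that meets every group. The problem goes back to Reich and Widmayer (1990).

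Unlike the Steiner tree problem, the GSTP offers no node that is known to lie in the tree. Approximation algorithms therefore try every node of one group as the root. This includes the recent algorithms of Chen and Zhu (2026) and Hajiaghayi and Yun (2026), the latter with ratio $O(\log|V|\log m)$. The linear programming (LP) relaxation with a fixed root was rounded by Garg *et al.* (2000), and Halperin *et al.* (2007) proved an $\Omega(\log^2m)$ integrality gap for it.

Myung (2011) avoided the enumeration by joining one dummy node of degree one to a group. He proved that the resulting relaxation is as strong as every other one in his comparison. That comparison did not include root enumeration. For the Steiner tree problem there would be nothing to compare: the root does not affect the bidirected cut bound (Goemans and Myung, 1993), even if it is chosen fractionally (Byrka *et al.*, 2025).

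In this paper, we ask how much weaker one LP with a dummy root can be than the $N=|V_1|$ LPs with fixed roots. To our knowledge, this ratio has not been studied. Low-diameter decompositions (Bartal, 1996; Miller *et al.*, 2013) suggest a loss of order $\log N$, and we determine its leading constant to within about four percent when $m>N$. Our main result is that the loss is smaller when there are fewer groups. It is

$$O\Big(\sqrt{\ln N}\,\big(\sqrt{\ln m}+(\ln\ln N)^{3/2}\big)\Big),$$

however large the graph is, and it can be $\Omega(\sqrt{\ln m\ln N})$ when $(\log_2N)^4\le m\le N$. These bounds match once $\ln m\ge(\ln\ln N)^3$. For smaller $m$ we do not determine the exact order.

## 2. Notation

Let $K=\{1,\dots,m\}$ and $K_1=K\setminus\{1\}$. Let $A$ be the set of arcs obtained by bidirecting $E$, where each arc has the cost of its edge. For $S\subseteq V$, $\delta(S)$ is the set of edges with exactly one end in $S$, and $\delta^+(S)$ is the set of arcs leaving $S$. For a partition, $\delta(S_1,\dots,S_p)$ is the set of edges between different parts. We write $x(M)=\sum_{e\in M}x_e$, and $d(i,i')$ is the shortest path distance.

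The symbol $\|\cdot\|$ always denotes the $\ell_1$ norm. Minima, products, quotients and positive parts $(\cdot)^+$ of vectors are taken coordinatewise. For an event $B$, $\mathbb E[X;B]$ means $\mathbb E[X\mathbf 1_B]$. We state all formulations without their integrality constraints and write $v(\cdot)$ for the optimal value.

## 3. Existing Formulations

### 3.1 Multicut Based Formulation

A partition of $V$ is a *group-partition* if each part is disjoint from some group. The formulation of Ferreira and de Oliveira Filho (2006) is

$$
\begin{aligned}
\text{(mcut)}\quad\min\ &\sum_{e\in E}c_ex_e\\
\text{s.t. }&x(\delta(S_1,\dots,S_p))\ge1\quad\text{for all group-partitions},\\
&x\ge0 .
\end{aligned}
$$

They showed that its separation problem is NP-complete.

### 3.2 Dummy Root Formulation

Let $q_r$ be the variable of the arc from the dummy node to $r\in V_1$, and put $q_i=0$ for $i\notin V_1$. After complementing the cuts, the formulation of Myung (2011) reads

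$$
\begin{aligned}
\text{(cut)}\quad\min\ &\sum_{a\in A}c_aw_a\\
\text{s.t. }&w(\delta^+(S))\ge q(S)\quad\text{for all }S\subseteq V\text{ disjoint from some group},\\
&q(V_1)=1,\quad q,w\ge0 .
\end{aligned}\tag{1}
$$

Theorem 1 of that paper gives $v(\text{mcut})\le v(\text{cut})$. It also shows that $v(\text{cut})$ equals the values of the formulations called (sub2), (sub3), (dcs) and (flow) there.

### 3.3 Fixed Root Formulation

For $r\in V_1$, let $(\text{cut}_r)$ be (cut) with $q_r=1$, and put

$$v(\text{root})=\min_{r\in V_1}v(\text{cut}_r).$$

This is a lower bound for the GSTP, and $v(\text{cut})\le v(\text{root})$. We define $\rho(m,N)$ as the least number such that

$$v(\text{root})\le\rho(m,N)\,v(\text{cut})$$

for every instance with at most $m$ groups and $|V_1|\le N$.

## 4. A Dual Description

A *potential* is a map $\pi:V\to\mathbb R_+^{K_1}$ such that $\pi_k=0$ on $V_k$ for each $k\in K_1$, and

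$$\|(\pi(i)-\pi(i'))^+\|\le d(i,i')\qquad\text{for all }i,i'\in V. \tag{2}$$

By the triangle inequality, (2) is equivalent to $\|(\pi(i)-\pi(i'))^+\|\le c_{ii'}$ on all arcs. Part (a) below is the analogue for groups of the geometric dual that Chakrabarty *et al.* (2011) gave for Steiner trees.

**Lemma 1.**

(a) *With $\pi$ ranging over potentials,*
$$v(\text{cut})=\max_\pi\min_{r\in V_1}\|\pi(r)\|,\qquad v(\text{cut}_r)=\max_\pi\|\pi(r)\|.$$

(b) *If $\pi$ is a potential and $\theta>0$, then $\hat\pi(i)=\pi(i)/\max\{\theta,\|\pi(i)\|\}$ satisfies*
$$\|(\hat\pi(i)-\hat\pi(i'))^+\|\le d(i,i')/\theta\qquad\text{for all }i,i'.$$

**Proof.** (a) By the max-flow min-cut theorem, the cut constraints in (1) hold if and only if, for each $k\in K_1$, there is a flow $0\le f^k\le w$ with net outflow $q_i$ at every $i\notin V_k$. Give these equations multipliers $\pi_k(i)$, and set $\pi_k=0$ on $V_k$. Eliminating the multipliers of $f^k\le w$ from the dual leaves the arc form of (2). The dual objective is the minimum of $\sum_rq_r\sum_k\pi_k(r)$ over the permitted vectors $q$. Replacing $\pi$ by $\pi^+$ preserves feasibility and does not decrease this objective.

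(b) Suppose that $\|\pi(i)\|\ge\|\pi(i')\|$. The denominator at $i$ is then the larger one, so
$$(\hat\pi(i)-\hat\pi(i'))^+\le(\pi(i)-\pi(i'))^+/\theta.$$
Also $\|\hat\pi(i)\|\ge\|\hat\pi(i')\|$, so $\|(\hat\pi(i')-\hat\pi(i))^+\|\le\|(\hat\pi(i)-\hat\pi(i'))^+\|$. □

To bound $\rho(m,N)$, we must therefore combine $N$ potentials, each large at one root, into a single potential that is large at all roots.

This resembles Lipschitz extension, where partitions of unity are a standard tool (Lee and Naor, 2005). A loss of $\sqrt{\log N}$ is known for extension into Hilbert space (Johnson and Lindenstrauss, 1984), and maps from subsets of Hilbert space into $\ell_1$ extend with constant loss (OpenAI, 2026). Those results do not keep coordinate $k$ equal to zero on $V_k$, and we do not use them. We do borrow the general idea of stabilizing a minimizer by an entropy term (Nesterov, 2005), and the idea of chaining over geometrically decreasing scales.

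## 5. A Comparison of LP Relaxations

**Theorem 2.** *There are absolute constants $C_1,C_2,N_0>0$ such that the following hold.*

(a) *For all $m\ge2$ and $N\ge N_0$,*
$$\rho(m,N)\le C_1\sqrt{\ln N}\,\big(\sqrt{\ln m}+(\ln\ln N)^{3/2}\big).$$

(b) *If $N\ge N_0$ and $(\log_2N)^4\le m\le N$, then $\rho(m,N)\ge C_2\sqrt{\ln m\,\ln N}$.*

(c) *As $N\to\infty$, we have $\rho(m,N)\le(\tfrac12+o(1))\ln N$ uniformly in $m$, and $\rho(m,N)\ge(\tfrac13-o(1))\log_2N$ for $m>N$.*

(d) *Every instance satisfies $v(\text{cut})\le2\,v(\text{mcut})$, and no smaller constant is valid for all instances.*

**Proof.** We prove the three upper bounds as claims (i)–(iii), and then give three families of instances.

### (i) $v(\text{cut})\le2\,v(\text{mcut})$

Let $\theta=v(\text{cut})>0$, and let $\pi$ be an optimal potential. With $\hat\pi$ as in Lemma 1(b), put $z_k(i)=\hat\pi_k(i)$ for $k\in K_1$ and $z_1(i)=1-\|\hat\pi(i)\|$. Each $z(i)$ is a probability vector, and $z_k=0$ on $V_k$ for every $k\in K$. If $\|\hat\pi(i)\|\ge\|\hat\pi(i')\|$, then

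$$\|z(i)-z(i')\|=2\|(\hat\pi(i)-\hat\pi(i'))^+\|\le2d(i,i')/\theta .$$

We apply the rounding of Kleinberg and Tardos (2002). Repeatedly draw $(k,\alpha)$ uniformly from $K\times(0,1]$, and give label $k$ to all unlabeled nodes $i$ with $z_k(i)\ge\alpha$. No node of $V_k$ receives label $k$, so the label classes form a group-partition.

Two nodes $i,i'$ are labeled in different rounds with probability

$$\frac{\|z(i)-z(i')\|}{\sum_k\max\{z_k(i),z_k(i')\}}\le\|z(i)-z(i')\|.$$

Thus an edge $e$ is cut with probability at most $2c_e/\theta$. Taking the expectation of the multicut constraint gives $1\le2\sum_ec_ex_e/\theta$ for every feasible $x$.

### (ii) $\rho(m,N)\le(\tfrac12+o(1))\ln N$

In this claim and the next, we may assume $v(\text{root})>0$ and scale the costs so that $v(\text{root})=1$. By Lemma 1(a), for each $s\in V_1$ there is a potential $\pi^s$ with $\|\pi^s(s)\|=1$.

Let $\kappa=1/\sqrt{\ln N}$ and $\beta=\ln(N/\kappa)/(1-\kappa)$. Normalize each $\pi^s$ as in Lemma 1(b) with $\theta=\kappa$. By (2), $\|\hat\pi^s(i)\|=1$ whenever $d(i,s)\le1-\kappa$. Put

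$$p_s(i)=\frac{e^{-\beta d(i,s)}}{\sum_{u\in V_1}e^{-\beta d(i,u)}},\qquad z(i)=\sum_{s\in V_1}p_s(i)\hat\pi^s(i).$$

At $r\in V_1$, the nodes $s$ with $d(r,s)>1-\kappa$ have total weight at most $Ne^{-\beta(1-\kappa)}=\kappa$. Hence $\|z(r)\|\ge1-\kappa$.

For two nodes $i,i'$, interpolate the exponents linearly and let $\Delta_s=d(i',s)-d(i,s)$. The derivative of $p$ has norm
$$\beta\,\mathbb E_p|\Delta-\mathbb E_p\Delta|\le\beta(\mathbb E_p\Delta^2)^{1/2}\le\beta d(i,i').$$
Therefore $\|(p(i)-p(i'))^+\|\le\beta d(i,i')/2$, and

$$\|(z(i)-z(i'))^+\|\le(\beta/2+1/\kappa)\,d(i,i').$$

So $z/(\beta/2+1/\kappa)$ is a potential. Lemma 1(a) gives $\rho(m,N)\le(\beta/2+1/\kappa)/(1-\kappa)$, which proves the claim.

### (iii) The bound in (a)

The weights in (ii) may change at a rate of order $\ln N$. We will choose weights whose mixture changes much more slowly, by also rewarding the entropy of the mixture over the group indices. The argument needs vectors that do not depend on the current node $i$. We therefore evaluate each $\pi^s$ along a chain of nodes of $V_1$ that approaches $i$.

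Set

$$\beta=\ln N,\quad J=\lceil\tfrac12\log_2\beta\rceil,\quad L=J+7,\quad\varepsilon_j=2^{-j-7}\ \ (0\le j\le J),\quad\varepsilon=\varepsilon_J .$$

Then $J\ge1$, $\ \varepsilon\sqrt\beta\le\varepsilon_0$, $\ 1/\varepsilon\le2^8\sqrt\beta$, and $e^{-L}\le\varepsilon$.

**Chains.** For a chain $(u_0,\dots,u_J)\in V_1^{J+1}$, define

$$a^0=\pi^{u_0}(u_0),\qquad a^j=\min\{a^{j-1},\pi^{u_0}(u_j)\},\qquad b^j=a^{j-1}-a^j\quad(1\le j\le J).$$

Since $a^{j-1}\le\pi^{u_0}(u_{j-1})$, inequality (2) gives

$$\|b^j\|\le d(u_{j-1},u_j). \tag{3}$$

Let $\varphi$ be a probability distribution on chains, and let $p^j$ be the law of $u_j$. For $s\in V_1$ and $k\in K_1$, put

$$g_{sk}=\mathbb E[a^0_k;\,u_0=s]=p^0_s\,\pi^s_k(s),\qquad h^j_{sk}=\mathbb E[b^j_k;\,u_0=s],\qquad y=g-\sum_{j=1}^Jh^j .$$

Thus $y_{sk}=\mathbb E[a^J_k;\,u_0=s]$. A bar denotes summation over $s$, as in $\bar g_k=\sum_sg_{sk}$. All these vectors are nonnegative and linear in $\varphi$. Moreover, $h^j\le g$ and $\|g\|=1$.

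**The choice of $\varphi$.** Write $\eta(p)=\sum_\alpha p_\alpha\ln p_\alpha$ and $\eta(h,g)=\sum_\alpha h_\alpha\ln(h_\alpha/g_\alpha)$, where terms with a zero first factor vanish. Both functions are convex, and the second is continuous on $\{0\le h\le g\}$. Define

$$R_0=\varepsilon_0^2\Big(\frac{\eta(p^0)}{\beta}+\frac{\eta(\bar g)}{\ln m}\Big),$$

$$R_j=\frac{\varepsilon_j^2}{\beta}\,\eta(p^j)+\frac{\varepsilon_j}{L}\big(\eta(h^j,g)+\eta(\bar h^j,\bar g)\big)\qquad(1\le j\le J).$$

If $0\le h\le g$ and $\|g\|=1$, the log-sum inequality gives
$$0\ge\eta(h,g)\ge\|h\|\ln\|h\|\ge-L\|h\|-e^{-L}.$$
Consequently,

$$-2\varepsilon_0^2\le R_0\le0,\qquad-3\varepsilon_j^2-2\varepsilon_j\|h^j\|\le R_j\le0\quad(j\ge1). \tag{4}$$

Let $\tau_0=1$ and $\tau_1=\dots=\tau_J=1/J$, so that $\sum_j\tau_j=2$. Let $W=\{i\in V:d(i,V_1)\le2\varepsilon\}$. For each $i\in W$, fix a minimizer $\varphi_i$ of the convex function

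$$F_i(\varphi)=\sum_{j=0}^J\tau_j\big(\mathbb E\,d(i,u_j)^2+R_j(\varphi)\big).$$

**Step 1: the chain approaches $i$.** Under $\varphi_i$, let $\sigma_j=(\mathbb E\,d(i,u_j)^2)^{1/2}$. We show that

$$\sigma_j\le9\varepsilon_j\quad(0\le j\le J),\qquad\|h^j\|\le27\varepsilon_j\quad(1\le j\le J). \tag{5}$$

Let $M=\max_j\sigma_j/\varepsilon_j$, attained at $j=l$. By (3), $\|h^j\|\le\sigma_{j-1}+\sigma_j\le3M\varepsilon_j$. By (4), $R_j\ge-(3+6M)\varepsilon_j^2$ for $j\ge1$.

Choose $r\in V_1$ with $d(i,r)\le2\varepsilon$, and replace $u_l,\dots,u_J$ by $r$ in the random chain. The terms of $F_i$ with $j<l$ do not change, and each remaining term becomes at most $4\varepsilon^2\tau_j$. If $l\ge1$, the optimality of $\varphi_i$ gives

$$M^2\varepsilon_l^2-\tfrac43(3+6M)\varepsilon_l^2\le4(J-l+1)\varepsilon^2\le4\varepsilon_l^2,$$

so $M^2\le8+8M$. If $l=0$, it gives

$$M^2\varepsilon_0^2-2\varepsilon_0^2-\tfrac13(3+6M)\varepsilon_0^2\le8\varepsilon^2\le2\varepsilon_0^2,$$

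so $M^2\le5+2M$. In both cases $M\le9$, which proves (5).

**Step 2: the combined map.** For any $\varphi$, put

$$z(i,\varphi)=\sum_{s\in V_1}\min\{y_s,\ p^0_s\pi^s(i)\}=\bar y-\sum_{s\in V_1}Q_s,\qquad Q_s=(y_s-p^0_s\pi^s(i))^+,$$

where $y_s=(y_{sk})_{k\in K_1}$. Coordinate $k$ of $z(i,\varphi)$ vanishes when $i\in V_k$. Since $a^J\le\pi^{u_0}(u_J)$, inequality (2) gives

$$\|Q_s\|\le\mathbb E[d(u_J,i);\,u_0=s]. \tag{6}$$

Let $z(i)=z(i,\varphi_i)$ for $i\in W$. By (3), (5) and (6),

$$1\ge\|z(i)\|\ge1-2\sum_{j=0}^J\sigma_j\ge1-36\varepsilon_0>\tfrac12. \tag{7}$$

**Step 3: comparing two minimizers.** Let $i,i'\in W$ with $\Delta=d(i,i')\le\varepsilon$, and put $\varphi^\lambda=(1-\lambda)\varphi_i+\lambda\varphi_{i'}$. A dot denotes the derivative in $\lambda$. For a quantity linear in $\varphi$, this is the difference of its values at the two ends.

Let $f(\lambda)=\sum_j\tau_jR_j(\varphi^\lambda)$. Each coordinate occurring in $f$ is either identically zero or positive on $(0,1)$. We omit the coordinates of the first kind, and see that $f$ is smooth on $(0,1)$.

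The convex function $F_i(\varphi^\lambda)$ is minimized at $\lambda=0$, so its derivative on $(0,1)$ is nonnegative. Likewise, the derivative of $F_{i'}(\varphi^\lambda)$ is nonpositive. Hence $f'$ takes its values in an interval of length

$$\Gamma=\sum_{j=0}^J\tau_j\sum_{u\in V_1}\dot p^j_u\big(d(i,u)^2-d(i',u)^2\big).$$

By the mean value theorem on $[\frac14,\frac34]$, there is a $\lambda$ in this interval with $T:=f''(\lambda)\le2\Gamma$. From now on, quantities are evaluated at this $\lambda$ unless stated otherwise. Put

$$I(p)=\sum_\alpha\frac{\dot p_\alpha^2}{p_\alpha},\qquad I(h,g)=\sum_\alpha h_\alpha\Big(\frac{\dot h_\alpha}{h_\alpha}-\frac{\dot g_\alpha}{g_\alpha}\Big)^2 .$$

These are the second derivatives of $\eta(p)$ and $\eta(h,g)$, so

$$T=\sum_{j=0}^J\frac{\tau_j\varepsilon_j^2}{\beta}I(p^j)+\frac{\varepsilon_0^2}{\ln m}I(\bar g)+\sum_{j=1}^J\frac{\varepsilon_j}{JL}\big(I(h^j,g)+I(\bar h^j,\bar g)\big). \tag{8}$$

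By (5) and $\Delta\le\varepsilon$, both $d(i,u_j)$ and $d(i',u_j)$ have root mean square at most $10\varepsilon_j$ under $\varphi^\lambda$. Also $\|h^j\|\le27\varepsilon_j$. Two applications of the Cauchy–Schwarz inequality give

$$\Gamma\le\Delta\sum_j\tau_j\sum_u|\dot p^j_u|\big(d(i,u)+d(i',u)\big)\le20\Delta\sum_j\tau_j\varepsilon_j\sqrt{I(p^j)}\le20\Delta\sqrt{2\beta T}.$$

Together with $T\le2\Gamma$, this yields

$$T\le3200\,\beta\Delta^2. \tag{9}$$

**Step 4: comparing $z(i)$ and $z(i')$.** By (8) and Cauchy–Schwarz,

$$\|\dot{\bar g}\|\le\frac{\sqrt{T\ln m}}{\varepsilon_0},\qquad\sum_{j=1}^J\Big\|\dot h^j-\frac{h^j\dot g}{g}\Big\|\le\sum_{j=1}^J\sqrt{27\varepsilon_jI(h^j,g)}\le J\sqrt{27LT}. \tag{10}$$

The second bound also holds with bars on $h^j$ and $g$. We have $0\le\bar y\le\bar g$ and

$$\dot{\bar y}=\frac{\bar y}{\bar g}\,\dot{\bar g}-\sum_{j=1}^J\Big(\dot{\bar h}^j-\frac{\bar h^j\dot{\bar g}}{\bar g}\Big).$$

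Therefore

$$\|\dot{\bar y}\|\le\sqrt{T\ln m}/\varepsilon_0+J\sqrt{27LT}. \tag{11}$$

Next we consider $Q_s$, keeping the node $i$ fixed. Write $p=p^0$, and put

$$e_s=y_s-p_s\pi^s(i),\qquad\gamma_s=\dot y_s-\frac{\dot p_s}{p_s}\,y_s .$$

Since $\dot g_{sk}=g_{sk}\dot p_s/p_s$, we have $\gamma=-\sum_j(\dot h^j-h^j\dot g/g)$. So (10) gives $\sum_s\|\gamma_s\|\le J\sqrt{27LT}$.

By linearity, for every $\mu\in[0,1]$,

$$e_s(\mu)=\frac{p_s(\mu)}{p_s}\,e_s+(\mu-\lambda)\gamma_s .$$

Thus $Q_s(\mu)=e_s(\mu)^+$ differs from $(p_s(\mu)/p_s)Q_s$ by at most $|\mu-\lambda|\,\|\gamma_s\|$ in norm. Taking $\mu=0$ and $\mu=1$ gives

$$\|Q_s(1)-Q_s(0)\|\le\frac{|\dot p_s|}{p_s}\|Q_s\|+\|\gamma_s\|. \tag{12}$$

By (6), (8), Cauchy–Schwarz and $\varepsilon\sqrt\beta\le\varepsilon_0$,

$$\sum_s\frac{|\dot p_s|}{p_s}\|Q_s\|\le\sum_s|\dot p_s|\,\mathbb E[d(i,u_J)\mid u_0=s]\le10\varepsilon\sqrt{I(p^0)}\le10\sqrt T. \tag{13}$$

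Finally, (2) gives $\|z(i,\varphi)-z(i',\varphi)\|\le2\Delta$ for every $\varphi$. Combining this with (11)–(13), we obtain

$$\|z(i)-z(i')\|\le2\Delta+\sqrt T\big(128\sqrt{\ln m}+2J\sqrt{27L}+10\big).$$

By (9), the right side is at most $\Lambda\Delta$, where $\Lambda=O\big(\sqrt\beta(\sqrt{\ln m}+J^{3/2})\big)$ does not depend on $i,i'$.

**Step 5: extending to $V$.** Put $\zeta(i)=(1-d(i,V_1)/\varepsilon)^+z(i)$ for $i\in W$, and $\zeta(i)=0$ otherwise.

If $d(i,i')>\varepsilon$, then $\|(\zeta(i)-\zeta(i'))^+\|\le1\le d(i,i')/\varepsilon$. If $d(i,i')\le\varepsilon$ and $\zeta$ is nonzero at one of the two nodes, then both belong to $W$. Step 4 then gives
$$\|\zeta(i)-\zeta(i')\|\le(\Lambda+1/\varepsilon)\,d(i,i').$$

Hence $\zeta/(\Lambda+1/\varepsilon)$ is a potential. By (7) and Lemma 1(a), $\rho(m,N)\le2(\Lambda+1/\varepsilon)$. Since $1/\varepsilon\le2^8\sqrt\beta$ and $J=O(\ln\ln N)$, this proves (a).

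### The instances

The first two families start from a *base graph* with unit costs, all of whose nodes form $V_1$, and from nonempty node sets $U_2,U_3,\dots$ that may overlap. To obtain disjoint groups, attach a new leaf by an edge of cost zero to each node of $U_k$, and let these leaves form $V_k$.

We set $w=1$ on the arcs into the leaves. It then suffices to check (1) for sets of base nodes disjoint from some $U_k$. A map on the base graph that satisfies (2) and has $\pi_k=0$ on $U_k$ becomes a potential when its values are copied to the leaves.

**The lower bound in (b).** Let $D$ be the largest even integer with $2^D\le N$, and let $t=\lfloor\frac14\sqrt{D\ln m}\rfloor$. For large $N$, we have

$$m\ge D^4,\qquad\sqrt D\le t\le D/4,\qquad\tfrac1{32}D\ln m\le t^2\le\tfrac1{16}D\ln m .$$

The base graph is the hypercube $\{-1,1\}^D$. Choose $\xi_2,\dots,\xi_m\in\{-1,1\}^D$ independently and uniformly, and let
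$$U_k=\{i:\langle i,\xi_k\rangle\le t\}.$$

We first bound $v(\text{cut})$. Orient every edge in the direction in which $\langle\cdot,\xi_k\rangle$ decreases. The outdegree minus the indegree of $i$ is then $\langle i,\xi_k\rangle$. Summing over a set $S$ disjoint from $U_k$ gives $|\delta(S)|\ge t|S|$. So $q\equiv2^{-D}$, with $w\equiv2^{-D}/t$ on the cube arcs, is feasible. Hence

$$v(\text{cut})\le D/t. \tag{14}$$

To bound $v(\text{root})$, put $P=\lfloor D/1024\rfloor$ and $K(r)=\{k\in K_1:\langle r,\xi_k\rangle=2t\}$. The usual entropy estimate for a binomial coefficient gives

$$\Pr[k\in K(r)]=2^{-D}\binom{D}{D/2+t}\ge\frac{e^{-4t^2/D}}{D+1}\ge\frac{m^{-1/4}}{D+1}.$$

Thus $\mu:=\mathbb E|K(r)|\ge D^2/2$ for large $N$.

Let $1\le d(r,i)=\ell\le P$. Call $k\in K(r)$ *bad for $(r,i)$* if $\langle i,\xi_k\rangle<3t/2$. No index is bad for $(r,r)$.

Given $k\in K(r)$, we have $\langle i,\xi_k\rangle=2t-2X$, where $X$ is a sum of $\ell$ signs drawn without replacement from $D$ signs with total $2t$. Its mean is $2t\ell/D\le t/8$. The inequality of Hoeffding (1963), which also holds without replacement, gives

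$$\Pr[X>t/4]\le e^{-t^2/(128\ell)}\le e^{-8t^2/D}\le m^{-1/4}\le1/D .$$

The number of bad indices is therefore binomial with mean at most $\mu/D$. By Chernoff bounds,

$$\Pr[\text{at least }\mu/\sqrt D\text{ indices are bad}]\le(e/\sqrt D)^{\mu/\sqrt D},\qquad\Pr[|K(r)|<\mu/2]\le e^{-\mu/8}.$$

There are at most $4^D$ pairs $(r,i)$. For large $N$, we can thus fix the $\xi_k$ so that every $K(r)$ is nonempty, and at most a $2/\sqrt D$ fraction of it is bad for any $(r,i)$ with $d(r,i)\le P$.

Fix $r$. For $k\in K(r)$, define

$$\chi_k(i)=\min\Big\{1,\Big(\frac{2\langle i,\xi_k\rangle}{t}-2\Big)^+\Big\},\qquad\pi_k(i)=\frac{(P-d(r,i))^+\chi_k(i)}{2|K(r)|},$$

and let the other coordinates of $\pi$ be zero. Then $\pi_k=0$ on $U_k$.

Consider an edge $\{i,i'\}$ with $\pi$ nonzero at one end. Both ends are within distance $P$ of $r$. The value $\chi_k$ changes by at most $4/t$ along the edge, and it changes only if $k$ is bad at one of the ends. Hence

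$$\|\pi(i)-\pi(i')\|\le\frac12\Big(1+P\cdot\frac4t\cdot\frac4{\sqrt D}\Big)\le1 .$$

So $\pi$ defines a potential, and $v(\text{cut}_r)\ge\|\pi(r)\|=P/2$ for every $r$. With (14), this gives

$$\rho(m,N)\ge\frac{Pt}{2D}=\Omega\big(\sqrt{\ln m\ln N}\big).$$

**The lower bound in (c).** We use the small-set expansion of random cubic graphs (Hoory *et al.*, 2006, Section 4.6). For each $\kappa\in(0,1)$, there is a $\gamma\in(0,1)$ such that, for all large even $n$, some connected cubic graph on $n$ nodes satisfies
$$|\delta(S)|\ge(1-\kappa)|S|\qquad\text{whenever }|S|\le\gamma n.$$

Take such a base graph with $n\in\{N-1,N\}$, and let $P=\lfloor\log_2(\gamma n/3)\rfloor$. A ball of radius $P$ has at most $3\cdot2^P\le\gamma n$ nodes. Let the sets $U_k$ be the complements of these $n$ balls, so that there are $n+1\le m$ groups.

Every root is at distance more than $P$ from some group, so $v(\text{root})\ge P$. On the other hand, $q\equiv1/n$ with $w\equiv1/((1-\kappa)n)$ on the base arcs is feasible for (cut), and it costs $3/(1-\kappa)$. Hence $\rho(m,N)\ge(1-\kappa)P/3$. Since $\kappa$ is arbitrary, (c) follows.

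**The constant in (d).** Take a cycle with $m\ge3$ unit edges and one group for each node. The case $m=3$ appears in Myung (2011). In (cut), each node other than the root needs one unit of incoming capacity, so $v(\text{cut})\ge m-1$. The vector $x\equiv\frac12$ is feasible for (mcut), so $v(\text{mcut})\le m/2$. The ratio is at least $2-2/m$. □

Parts (a)–(c) determine the order of the loss in the following range. By (d) and the relations recalled in Section 3.2, the same order holds for the other formulations named there.

**Corollary 3.** *Let $N$ be sufficiently large and let $\ln m\ge(\ln\ln N)^3$. Then*

$$\rho(m,N)=\Theta\Big(\sqrt{\ln N\cdot\ln\min\{m,N\}}\Big).$$

*The same holds if (cut) is replaced in the definition of $\rho$ by (mcut), (sub2), (sub3), (dcs) or (flow).*
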